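# How Many Clients Does Gradient Masked Averaging Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient masked averaging (GMA) damps the coordinates of a federated update on whose sign the clients disagree. It is meant to favor features shared by all clients, but its existing analysis concerns only optimization. We compute the error that GMA, trained to convergence, makes on unseen clients in a Gaussian model with a few invariant features and $d$ spurious ones. With $N$ clients, of which $C$ take part in each round, there are two thresholds. GMA starts to beat chance at $NC\asymp d$, but it then learns an invariant predictor with distorted weights. The distortion persists until $N\sqrt C\asymp d$. Beyond that point GMA attains the Bayes error, provided a majority of clients agrees on each invariant feature. Under full participation the thresholds are $d^{1/2}$ and $d^{2/3}$ clients, whereas FedAVG and every other rotation-equivariant method need order $d$. The analysis treats the actual, time-varying mask, with client sampling and multiple local steps.

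## 1 Introduction

In federated learning (FL), a model trained on some clients is often deployed on others. Tenison et al. (2023) regard each client as an environment with its own spurious correlations. They propose GMA, which multiplies each coordinate of the averaged update by a score measuring agreement in sign. Their experiments show gains over FedAVG (McMahan et al., 2017), including on clients that did not participate. Their convergence theorem replaces the mask by one independent of the gradients, and they note that it does not account for these gains.

A soft mask only slows a spurious coordinate down, so its benefit could disappear with long training. We therefore ask: *if GMA is run to convergence, how many clients does it need in order to learn the invariant mechanism?* In the model of Section 3, the answer is as follows.

| Regime | Full participation | Limiting error on a new client |
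|---|---|---|
| $NC\ll d$ | $N\ll d^{1/2}$ | $1/2$ |
| $N\sqrt C\ll d\ll NC$ | $d^{1/2}\ll N\ll d^{2/3}$ | that of a reweighted invariant predictor |
| $N\ll d\ll N\sqrt C$ | $d^{2/3}\ll N\ll d$ | Bayes error, under a majority condition |

**Our Contributions** are the following:

- We establish both thresholds and give the exact error across the first. With one sample per client, the majority condition is automatic and we also give the exact error across the second.
- We show that rotation-equivariant methods stay at chance in all three regimes. The mask therefore saves a polynomial factor in the number of clients.
- We show that the exponent $2/3$ is necessary for GMA. In the middle regime its error can be arbitrarily close to $1/2$ while the Bayes error is arbitrarily small.

## 2 Related Work

**Gradient Masking.** Parascandolo et al. (2020) introduced the binary AND-mask. They proved convergence in the unmasked directions and showed that the mask strongly suppresses a single random gradient. Shahtalebi et al. (2021), Tenison et al. (2023) and Cheng et al. (2026) use soft masks, and Yan et al. (2026) study random client masks in FL. We know of no earlier result on the test error of the predictor to which GMA converges.

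**Out of Distribution Generalization.** Our model is a Gaussian model of the type studied by Rosenfeld et al. (2021), with random spurious means as in Example 3 of Aubin et al. (2021). That example is a linear version of the task for which the AND-mask was designed. Rosenfeld et al. show that invariant risk minimization (IRM) needs linearly many environments. Chen et al. (2021) and Wang et al. (2022) need far fewer, given unlimited data per environment and covariances that vary across environments. Neither is available here. Our lower bound adapts the rotation argument of Ng (2004).

**Implicit Bias.** On separable data, gradient descent converges in direction to the maximum margin classifier (Soudry et al., 2018), as does SGD with any batch size (Nacson et al., 2019). We borrow the device of following the logarithm of the loss and normalized sample weights from Gunasekar et al. (2018) and Ji and Telgarsky (2021). Comparable sample weights in high dimension appear in Chatterji and Long (2021). Muthukumar et al. (2021) show that classification can succeed when the signal explains little of the fit. Donhauser et al. (2022) prove that the maximum $\ell_{3/2}$-margin classifier learns a sparse target from about $d^{2/3}$ samples, which is the exponent of our second threshold. These results concern a fixed geometry. The GMA mask depends on the data, the iterate and the cohort.

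## 3 Methods

### 3.1 Federated Model

Each client $n\le N$ draws a spurious mechanism $\mu_n\sim\mathcal N(0,I_d)$ and holds $s$ samples $(x_{ni},y_{ni})$. The labels are uniform signs, and
$$a_{ni}:=y_{ni}x_{ni}=(\theta,\beta\mu_n)+\xi_{ni},\qquad \xi_{ni}\sim\mathcal N(0,I_{k+d}).$$
Mechanisms, labels and noises are independent. The vector $\theta\in\mathbb R^k$ is the invariant mechanism, and $\beta\ge0$ measures heterogeneity. We write $I$ for the set of the $k$ invariant coordinates.

The local objective is $F_n(w)=\frac1s\sum_i\log(1+e^{-\langle w,a_{ni}\rangle})$. The global objective is $f=\hat{\mathbb E}F_n$, where $\hat{\mathbb E}$ averages over the $N$ clients. Let $|\cdot|$ be the Euclidean norm and $\Phi$ the standard normal distribution function. On a new client, a predictor $w=(v,z)\in\mathbb R^k\times\mathbb R^d$ has error
$$\operatorname{Err}(w)=\Phi\left(-\frac{\langle\theta,v\rangle}{\sqrt{|v|^2+(1+\beta^2)|z|^2}}\right).\tag{1}$$
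The Bayes error is $\Phi(-|\theta|)$.

### 3.2 Gradient Masked Aggregation

In each round the server draws a fresh uniformly random set $S$ of $C$ clients, the *cohort*. Each takes $K$ full-batch gradient steps of size $\eta_l$ from $w_t$ and returns its displacement $\Delta^n$. GMA sets
$$w_{t+1}=w_t+\eta_g\,\phi\Big(\frac1C\sum_{n\in S}\operatorname{sign}\Delta^n\Big)\odot\frac1C\sum_{n\in S}\Delta^n,\qquad \phi(y)=\begin{cases}|y|,&|y|<\tau,\\ 1,&|y|\ge\tau.\end{cases}\tag{2}$$
Both functions act coordinatewise, and $\operatorname{sign}0=1$.

Every $\Delta^n$ is a positive combination of that client's signed samples. Let $A_n$ be the matrix with rows $a_{ni}$ and columns $A_{nj}\in\mathbb R^s$. For weights $p=(p_n)\in(\mathbb R^s)^N$, put $g_{nj}=\langle p_n,A_{nj}\rangle$ and call $\operatorname{sign}g_{nj}$ a *vote*. The mean update, mean vote and expected masked update are
$$G_j(p)=\hat{\mathbb E}g_{nj},\quad X_j(p)=\hat{\mathbb E}\operatorname{sign}g_{nj},\quad W_j(p)=\mathbb E_S\Big[\phi(Y_j)\frac1C\sum_{n\in S}g_{nj}\Big],\tag{3}$$
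where $Y_j$ is the mean vote within $S$. We also set $\mathcal E(p)=\langle G(p),W(p)\rangle$.

Let $\mathcal P$ be the set of entrywise positive weights with $\hat{\mathbb E}\langle p_n,\mathbf 1\rangle=1$. It contains the uniform weights $u$, given by $u_n=\mathbf 1/s$. The spurious columns $A_{nj}$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=I_s+\beta^2\mathbf 1\mathbf 1^\top$. With $r_n=(p_n^\top\Sigma p_n)^{1/2}$, define the equivalent norms
$$\|p\|^2=\hat{\mathbb E}|p_n|^2,\qquad \|p\|_*^2=\hat{\mathbb E}r_n^2+\tfrac2\pi(\hat{\mathbb E}r_n)^2.$$
Put $\sigma^2=\beta^2+1/s$, so that $\Sigma u_n=\sigma^2\mathbf 1$. For $p\in\mathcal P$ we have $\hat{\mathbb E}\,p_n^\top\Sigma u_n=\sigma^2$. Hence $\hat{\mathbb E}r_n\ge\sigma$ and $\hat{\mathbb E}r_n^2\ge\sigma^2+\|p-u\|^2$, so
$$\|p\|_*^2\ge\|u\|_*^2+\|p-u\|^2.\tag{4}$$

## 4 Method Analysis

We let $d\to\infty$ under two assumptions.

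**Assumption 4.1 (Fixed parameters).** The parameters $k,s,K,\beta,\theta$ and $\tau\in(0,1]$ are fixed. For each $j\in I$, $\theta_j\ne0$ and $2\Phi(\sqrt s|\theta_j|)-1\ne\tau$.

**Assumption 4.2 (Polynomial scaling).** For a fixed $\delta>0$, we have $d^\delta\le C\le N\le d^{1-\delta}$. Moreover $C/N\to\gamma\in[0,1]$.

Constants in $\lesssim$ depend only on the fixed parameters. All $o(1)$ terms have deterministic bounds, uniform in the weights. Define
$$\lambda=\sqrt{\frac2\pi}\,\frac{d}{N\sqrt C},\qquad \omega^2=\frac d{NC},\qquad M=\operatorname{diag}\Big(\phi\big(2\Phi(\sqrt s\,\theta_j)-1\big)\Big)_{j\in I}.$$
For standard normal variables $Z,Z'$ with correlation $\gamma>0$, let
$$V(\gamma)=\Big(1-\frac2\pi\Big)\mathbb E|ZZ'|+\frac2{\pi\gamma}\mathbb E\big[Z|Z|\,Z'|Z'|\big].$$
Thus $V(1)=1+4/\pi\approx2.27$. We set $V(0)=\frac2\pi(1+\frac6\pi)\approx1.85$.

The first lemma isolates the correlation between the mask and the sampled updates.

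**Lemma 4.3 (Cohort averaging).** There are functions $m,b$, depending only on $N,C,\tau$, such that
$$W_j=m(X_j)G_j+b(X_j)\,\hat{\mathbb E}|g_{nj}|.\tag{5}$$
They satisfy $0\le m\le1$ and
$$|x|-2/C\le m(x)\lesssim|x|+C^{-1/2},\qquad |b(x)|\lesssim C^{-1/2}(|x|+N^{-1/2}).$$
If $x\to x_0$ with $|x_0|\ne\tau$, then $m(x)\to\phi(x_0)$.

*Proof.* Let the votes $\epsilon_n$ have mean $x$. If $|x|=1$, take $m=1$ and $b=0$. Otherwise, symmetry lets us write $\mathbb E[\phi(Y)\mid n\in S]=m(x)+\epsilon_nb(x)$, which gives (5). Given $n\in S$, the mean of $Y$ is within $2/C$ of $x$ and its variance is at most $1/C$. Since $|y|\le\phi(y)\le|y|/\tau$, the claims about $m$ follow.

Next, $\mathbb E\phi(Y)=m+bx$ and $\mathbb E[Y\phi(Y)]=mx+b$, so
$$(1-x^2)\,b=\operatorname{Cov}(\phi(Y),Y).$$
We have $\operatorname{Var}Y\le(1-x^2)/C$ and $\operatorname{Var}\phi(Y)\le\mathbb E[1-\phi(Y)]\le1-x^2$. Hence $|b|\le C^{-1/2}$, which suffices for $|x|>\tau/2$.

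By symmetry it remains to treat $0\le x\le\tau/2$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(|Y|\ge\tau)\le2e^{-C\tau^2/8}$, so we may replace $\phi(Y)$ by $|Y|$. If $x\ge C^{-1/2}$, the covariance has absolute value at most $\operatorname{Var}Y\le xC^{-1/2}$.

If $x<C^{-1/2}$, mark $Nx$ of the positive votes and write $Y=Y_0+Y_1$, where $Y_1\ge0$ is their contribution. Given $Y_1$, the variable $Y_0$ is symmetric with second moment at most $1/C$. Also $\mathbb EY_1=x$ and $\mathbb EY_1^2\le x^2+x/C$. Therefore
$$0\le\mathbb E[Y|Y|]=\mathbb E\big[Y|Y|-Y_0|Y_0|\big]\le\mathbb E\big[2Y_1|Y_0|+Y_1^2\big]\le4xC^{-1/2}.$$
The bound $x\,\mathbb E|Y|\le2xC^{-1/2}$ finishes the proof. ∎

The weights chosen during training depend on the data and can create agreement on spurious coordinates. We therefore set aside
$$T(p)=\{j\notin I:\ |X_j(p)|>N^{-1/2}\log^2d\}.$$
Write $W=W^\bullet+W^\circ$, where $W^\bullet(p)$ is the restriction of $W(p)$ to $I\cup T(p)$. A set in a subscript also denotes restriction.

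**Lemma 4.4 (Uniform estimates).** With probability $1-o(1)$, all entries of the $A_n$ have absolute value at most $\log d$, and the following hold for all $p\in\mathcal P$ and $p'\in(\mathbb R^s)^N$:
$$\mathcal E(p)\ge(1-o(1))\lambda\|p\|_*^2+\sum_{j\in I}m(X_j)G_j^2,\tag{6}$$
$$\langle G(p'),W^\circ(p)\rangle\le(1+o(1))\lambda\|p\|_*\|p'\|_*,\tag{7}$$
$$\begin{gathered}|W^\circ(u)|^2=(1+o(1))\sigma^2V(\gamma)\omega^2,\\ |W^\circ(p)-W^\circ(u)|\lesssim\omega\big(\|p-u\|+\|p-u\|^{1/4}+o(1)\big),\end{gathered}\tag{8}$$
$$\begin{gathered}|W_{T(p)}(p)|\lesssim\|p-u\|+o(1),\qquad \langle G(u),W^\bullet(p)\rangle\lesssim\|p\|,\\ |W^\bullet(p)|_1\lesssim\sqrt{N/C}\,(\log d)^2\|p\|.\end{gathered}\tag{9}$$

The proof is in Appendices A and B. We next reduce the whole trajectory to one inequality. For a finitely supported probability measure $\nu$ on $\mathcal P$, put $w_\nu=\int W\,d\nu$ and $\Gamma=\min_{n,i}\langle a_{ni},w_\nu\rangle$. Call $\nu$ *balanced* if
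$$\Gamma\ge(1-1/d)\int\mathcal E\,d\nu.$$

**Lemma 4.5 (Long-run behavior).** There is a deterministic $\eta_0(d)>0$ with the following property on the event of Lemma 4.4. Let $w_0$ be arbitrary and let the positive learning rates satisfy $\eta_l\max(1,\eta_g)\le\eta_0(d)$. Then almost surely $f(w_t)\to0$, and for large $t$ there are balanced measures $\nu_t$ with $\operatorname{Err}(w_t)-\operatorname{Err}(w_{\nu_t})\to0$.

*Proof.* In this proof $d$ is fixed, constants may depend on it, and limits are in $t$. By (4) and (6), $\mathcal E$ is bounded below on $\mathcal P$ by a positive constant. The maps $G$ and $W$ are bounded there.

Let $c_{ni}=(1+e^{\langle w_t,a_{ni}\rangle})^{-1}$, with average $\chi_t$ over all samples. Define $\Delta^n$ for every client, sampled or not. Then $\Delta^n=\frac{K\eta_l}s\sum_i\tilde c_{ni}a_{ni}$, where $\tilde c_{ni}$ averages the same coefficient over the local iterates. The logarithm of this coefficient is Lipschitz in $w$. The local iterates move by $O(\eta_l)$, so the coefficients change by bounded factors. The movement is thus $O(\eta_l\chi_t)$, and $\tilde c_{ni}=c_{ni}(1+O(\eta_l\chi_t))$.

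Rescale $\tilde c$ to an element $p_t\in\mathcal P$. Rescaling preserves votes, so
$$w_{t+1}-w_t=h_t\big(W(p_t)+\zeta_t\big),\qquad -\nabla f(w_t)=\chi_t\big(G(p_t)+O(\eta_l\chi_t)\big).$$
Here $h_t\asymp\eta_l\eta_g\chi_t$ is determined by $w_t$, and $\zeta_t$ is a bounded martingale difference. For small $\eta_0$, smoothness of $f$ gives
$$\mathbb E[f(w_{t+1})\mid w_t]\le f(w_t)-c\,h_t\chi_t$$
with $c>0$. Hence $\mathbb E\sum_t\chi_t^2<\infty$. Almost surely, all margins then tend to infinity, $f(w_t)\to0$, and $H_t=\sum_{r<t}h_r\to\infty$. The martingale $\sum_th_t\zeta_t$ is bounded in $L^2$ and converges. If $\nu_t$ gives mass $h_r/H_t$ to $p_r$ for $r<t$, we obtain $w_t/H_t-w_{\nu_t}\to0$.

The function $\log f$ has bounded Hessian, because the logistic loss satisfies $\ell''\le|\ell'|\le\ell$. The ratio $\chi_t/f(w_t)$ is at most $1$ and tends to $1$. Sum the Taylor expansions of $\log f$ along the iterates. The second-order terms are summable and the martingale term converges, so
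$$-\log f(w_t)=\sum_{r<t}h_r\mathcal E(p_r)+o(H_t).$$
The left side is $\min_{n,i}\langle a_{ni},w_t\rangle+O(1)$. Dividing by $H_t$ shows that $\nu_t$ is eventually balanced. In particular $w_{\nu_t}$ stays away from $0$, and the last claim follows from (1). ∎

The last lemma concerns the cost of completing a predictor $w$ to one with margin $1$ by means of the remaining spurious coordinates. Its empirical and population forms are
$$\hat J(w)=\sup_{p\ge0,\ \|p\|_*\le1}\hat{\mathbb E}\langle p_n,\mathbf 1-A_nw\rangle,$$
$$J(w)^2=\min_{\varrho\ge0}\Big\{\mathbb E\big(D(\mathbf 1-A_1w)-\varrho\big)_+^2+\frac\pi2\varrho^2\Big\},$$
where $D(y)=\max\{\langle q,y\rangle:q\ge0,\ q^\top\Sigma q\le1\}$.

**Lemma 4.6 (Completion cost).**

(a) $J(v,z)$ is a positive, continuous and coercive function of $(v,|z|)$ that does not depend on $d$. Its square is convex, and $J(v,z)>J(v,0)$ for $z\ne0$. Every minimizer is a positive multiple of $(\theta,0)$.

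(b) Fix $v^0\in\mathbb R^k$ and $c_1>0$. With probability $1-o(1)$, we have $\hat J(v^0,0)\le J(v^0,0)+o(1)$, and
$$J(w)\le\hat J(w)+o(1)\quad\text{for all $w$ with } |w|_1\le\sqrt N d^{-\delta/2}\text{ and }\hat J(w)\le c_1.$$

The proof is in Appendix C. We can now state the main result.

**Theorem 4.7 (Error on unseen clients).** Under Assumptions 4.1 and 4.2, define $e_d$ in each of the following cases.

(i) If $\lambda\to\infty$, let
$$e_d=\Phi\left(-\frac{\theta^\top M\theta}{\sqrt{|M\theta|^2+(1+\beta^2)\,\sigma^2\,V(\gamma)\,\dfrac d{NC}}}\right).$$

(ii) If $\lambda\to0$ and the *majority condition* $\Phi(|\theta_j|)^s>1/2$ holds for all $j\in I$, let $e_d=\Phi(-|\theta|)$.

(iii) If $\lambda\to\lambda_0\in(0,\infty)$ and $s=1$, let $e_d=\operatorname{Err}(v^*,0)$, where $v^*$ is the unique minimizer of $\lambda_0v^\top M^{-1}v+J(v,0)^2$.

In each case there is a sequence $\varepsilon_d\to0$ such that the following holds with probability at least $1-\varepsilon_d$ over the data. For every $w_0$ and all learning rates as in Lemma 4.5, almost surely over the cohorts,
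$$\limsup_{t\to\infty}|\operatorname{Err}(w_t)-e_d|\le\varepsilon_d.$$

*Proof.* By Lemma 4.5, it suffices to show that $\operatorname{Err}(w_\nu)=e_d+o(1)$ uniformly over balanced $\nu$. Put $R^2=\int\|p\|_*^2\,d\nu\ge\|u\|_*^2$. By (6),
$$\Gamma\ge(1-o(1))\Big(\lambda R^2+\int\sum_{j\in I}m(X_j)G_j^2\,d\nu\Big).\tag{10}$$
We also use the law of large numbers and the Glivenko–Cantelli theorem for the $k$ invariant columns. In particular, $\hat{\mathbb E}|g_{nj}(p)|\lesssim\|p\|$ for $j\in I$ and every $p$.

*Case (i).* The smallest margin is at most the average margin. By (7) and (9),
$$\Gamma\le\langle G(u),w_\nu\rangle\le(1+o(1))\lambda\|u\|_*R+O(R).$$
Since $\lambda\to\infty$, comparison with (10) gives $R\le\|u\|_*+o(1)$. Then (4) yields $\int\|p-u\|^2d\nu=o(1)$. By (8) and (9), the spurious part of $w_\nu$ is within $o(1+\omega)$ of $W^\circ(u)$. Its squared norm is therefore $\sigma^2V(\gamma)\omega^2+o(1+\omega^2)$.

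Now let $j\in I$. The variables $g_{nj}(u)$ are independent $\mathcal N(\theta_j,1/s)$. If $\|p-u\|\le\varepsilon$, then $\hat{\mathbb E}|g_{nj}(p)-g_{nj}(u)|\lesssim\varepsilon$. A vote can change only if $|g_{nj}(u)|\le\sqrt\varepsilon$ or $|g_{nj}(p)-g_{nj}(u)|\ge\sqrt\varepsilon$. Hence
$$G_j(p)=\theta_j+O(\varepsilon)+o(1),\qquad X_j(p)=2\Phi(\sqrt s\,\theta_j)-1+O(\sqrt\varepsilon)+o(1).$$
Let $\varepsilon\to0$ so slowly that $\nu(\|p-u\|>\varepsilon)=o(1)$. This exceptional set contributes $o(1)$ by Cauchy–Schwarz, since $|W_j(p)|\lesssim\|p\|$. By Lemma 4.3, the invariant part of $w_\nu$ is $M\theta+o(1)$. Substituting in (1) proves (i).

*Preparation for (ii) and (iii).* Let $\tilde w=\Gamma^{-1}\int W^\bullet d\nu$. By (8), (9) and (10),
$$|w_\nu/\Gamma-\tilde w|\lesssim\omega/\lambda\lesssim\sqrt{N/d},\qquad |\tilde w|_1\lesssim\sqrt N\,(N/d)\log^2d.$$
So it suffices to locate $\tilde w$, which meets the $\ell_1$ bound in Lemma 4.6(b). By the definition of $\Gamma$, we have $\mathbf 1-A_n\tilde w\le\Gamma^{-1}A_n\int W^\circ d\nu$ entrywise. Then (7) and (10) give
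$$\hat J(\tilde w)\le(1+o(1))\frac{\lambda R}\Gamma\le\frac{1+o(1)}R.\tag{11}$$
The right side is bounded, so $J(\tilde w)\le\hat J(\tilde w)+o(1)$. As $\min J>0$, (11) forces $R\asymp1$ and $\Gamma\asymp\lambda$.

Let $\bar G=\int G_I\,d\nu$. For $v^0\in\mathbb R^k$ and $p\in\mathcal P$, the definition of $\hat J$ gives $1-\langle G_I(p),v^0\rangle\le\hat J(v^0,0)\|p\|_*$. Integrating,
$$1\le\langle\bar G,v^0\rangle+\hat J(v^0,0)R.\tag{12}$$

*Case (ii).* For $j\in I$, a fraction $\Phi(|\theta_j|)^s+o(1)$ of the clients have all entries of $A_{nj}$ of the sign of $\theta_j$. These clients cast that vote for every $p\in\mathcal P$, so $m(X_j)\gtrsim1$. By (10), $|\bar G|^2\lesssim\Gamma\to0$. Choose $(v^0,0)$ to minimize $J$. Then (11) and (12) give
$$J(\tilde w)\le1/R+o(1)\le\min J+o(1).$$
By Lemma 4.6(a), $\tilde w$ approaches a compact set of positive multiples of $(\theta,0)$. This proves (ii).

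*Case (iii).* When $s=1$ the votes do not depend on $p\in\mathcal P$, so $m(X_j)=M_{jj}+o(1)$ for $j\in I$. The invariant part of $\tilde w$ is $\tilde v=M\bar G/\Gamma+o(1)$. By (10) and Jensen's inequality, $\Gamma\ge\lambda R^2+\bar G^\top M\bar G-o(1)$. Together with (11), this gives
$$\lambda\tilde v^\top M^{-1}\tilde v+J(\tilde w)^2\le\lambda/\Gamma+o(1).$$
Cauchy–Schwarz in (12), with $v^0=v^*$, gives
$$\lambda/\Gamma\le\lambda v^{*\top}M^{-1}v^*+J(v^*,0)^2+o(1).$$
Thus $\tilde w$ asymptotically minimizes $\lambda_0v^\top M^{-1}v+J(v,z)^2$. By Lemma 4.6(a), this function is coercive and has the unique minimizer $(v^*,0)$. Finally $v^*\ne0$, because the convex function $J^2$ has a negative directional derivative at $0$. ∎

The theorem describes the end of training and gives no bound on the number of rounds. It does not cover cohorts of constant size. For $s>1$, it leaves open the window $\lambda\asymp1$ and case (ii) without the majority condition.

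## 5 Comparisons and Consequences

### 5.1 Unmasked Aggregation

Call a learner *rotation-equivariant* if applying an orthogonal map to all its inputs applies the same map, in law, to its output. Examples are FedAVG, FedProx, SCAFFOLD and gradient descent with the IRM penalty, started from zero or an isotropic initialization.

**Proposition 5.1 (Linear lower bound).** Every rotation-equivariant learner with output $\hat w\ne0$ satisfies $\mathbb E\operatorname{Err}(\hat w)\ge\frac12-O(\sqrt{N/d})$.

*Proof.* Rotate the data by a Haar orthogonal matrix $U$, and let $P_U$ be their law given $U$. Let $P_0$ be the law under which all $k+d$ coordinates are spurious. This law is rotation invariant and differs from the unrotated law in only $k$ columns. Hence $\mathrm{KL}(P_U\|P_0)=O(N)$.

Let $\kappa$ be the cosine between $\hat w$ and $U(\theta,0)$. If the data instead have law $P_0$, independently of $U$, then $\kappa$ is distributed as one coordinate of a uniform unit vector. In that case Jensen's inequality gives $\mathbb Ee^{(k+d)\kappa^2/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$. The inequality $\mathbb E_P\Xi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Xi$ now shows that $\mathbb E\kappa^2=O(N/d)$ under the true law.

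By equivariance, $\kappa$ has the same law without the rotation. Equation (1) gives $\operatorname{Err}(\hat w)\ge\Phi(-|\theta||\kappa|)$, and the claim follows. ∎

The same proof shows that no learner of linear predictors, GMA included, beats chance on randomly rotated features when $N=o(d)$. Aubin et al. (2021) observed such a collapse for the AND-mask.

### 5.2 Effect of the Parameters

**Effect of the cohort size.** The limiting direction of SGD does not depend on the batch size, but that of GMA does. With $N=d^{0.8}$ clients and the majority condition, cohorts of size $d^{0.1}$ give chance error. Cohorts of size $d^{0.3}$ give the error of $(M\theta,0)$, and cohorts of size $d^{0.5}$ give the Bayes error. The training data are the same in all three cases.

**Effect of tau.** The threshold $\tau$ enters Theorem 4.7 only through $M$. If every invariant feature has agreement above $\tau$, then $M$ is the identity, and case (i) gives the Bayes error as soon as $NC\gg d$.

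**Effect of unequal features.** Take $s=1$ and $\theta=(\varepsilon,B/\sqrt{k-1},\dots,B/\sqrt{k-1})$. For large $k$, $M_{jj}=O(k^{-1/2})$ when $j\ge2$. Hence $\operatorname{Err}(M\theta,0)\to\Phi(-\varepsilon)$ as $k\to\infty$, while the Bayes error is below $\Phi(-B)$. One weak feature can thus hide a strong invariant signal spread over many coordinates. For such a fixed $\theta$, GMA with full participation remains near chance until $N$ is of order $d^{2/3}$.

**Use of spurious features.** In case (i), every training margin of $w_\nu$ is at least of order $\lambda\to\infty$, while its invariant part is bounded. Between the thresholds, GMA therefore fits its training clients through spurious coordinates and classifies new clients through invariant ones.

**GMA vs. binary mask.** For $s=1$ and $C=N\gg\log d$, Hoeffding's inequality shows that a binary mask freezes all spurious coordinates with high probability. It also freezes every invariant coordinate whose agreement is below $\tau$. The soft mask eventually learns those coordinates, but needs polynomially many clients.

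## 6 Conclusion

In a standard model of spurious correlation, the benefit of GMA survives training to convergence. The product $NC$ determines when GMA finds the invariant features, and $N\sqrt C$ determines when it can correct the weights that the mask gives them. Finite-round guarantees and learned representations are natural next questions.

## References

- B. Aubin, A. Słowik, M. Arjovsky, L. Bottou, D. Lopez-Paz. Linear unit-tests for invariance discovery. arXiv:2102.10867, 2021.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
- Z. Cheng, W. Dai, J. Sun. Invariant gradient alignment for robust reasoning distillation. arXiv:2606.05025, 2026.
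- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*, 2021.
- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.
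- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- G. Parascandolo, A. Neitz, A. Orvieto, L. Gresele, B. Schölkopf. Learning explanations that are hard to vary. arXiv:2009.00329, 2020.
- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
- S. Shahtalebi et al. SAND-mask: An enhanced gradient masking strategy for the discovery of invariances in domain generalization. arXiv:2106.02266, 2021.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- I. Tenison, S. A. Sreeramadas, V. Mugunthan, E. Oyallon, I. Rish, E. Belilovsky. Gradient masked averaging for federated learning. *TMLR*, 2023. arXiv:2201.11986.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. arXiv:2201.12919, 2022.
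- W. Yan, F. Kuroda, Y. Jin, Z. Chen. How much regularization survives averaging? Update masking in federated learning. arXiv:2608.23286, 2026.

## Appendix

### A. Moments of One Spurious Coordinate

Fix a spurious coordinate and drop its index. Let $p,p'$ be deterministic, with every $p_n\ne0$, and put $\kappa_n=p_n'^\top\Sigma p_n/r_n$. We prove
$$d\,\mathbb E[G(p')W(p)]=\lambda\Big(\hat{\mathbb E}[\kappa_nr_n]+\tfrac2\pi\hat{\mathbb E}\kappa_n\,\hat{\mathbb E}r_n+o(1)\|p\|\|p'\|\Big),\tag{13}$$
$$NC\,\mathbb EW(u)^2\to\sigma^2V(\gamma),\tag{14}$$
$$NC\,\mathbb E(W(p)-W(u))^2\lesssim\|p-u\|^2+\|p-u\|^{1/2}+o(1).\tag{15}$$
The main term in the parentheses in (13) equals $\|p\|_*^2$ when $p'=p$. In general it is at most $\|p\|_*\|p'\|_*$ by Cauchy–Schwarz.

Write $g_n=r_nZ_n$, where the $Z_n$ are independent standard normals with signs $\epsilon_n$. All moments of $\sqrt C\,Y$ are bounded, and $\phi(Y)=|Y|$ outside an event of probability $2e^{-C\tau^2/2}$. The central limit theorem therefore gives convergence of the moments used below.

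**Proof of (13).** Given the $Z_n$, the mean of $G(p')$ is $\hat{\mathbb E}[\kappa_nZ_n]$. For a fixed cohort and distinct $n,n'\in S$, let $\alpha=\mathbb E\phi(Y)$ and $\alpha'=\mathbb E[\phi(Y)\epsilon_n\epsilon_{n'}]$. For $n\in S$, the expectation $\mathbb E[\phi(Y)Z_nZ_{n'}]$ equals $\alpha$ if $n'=n$. It equals $\frac2\pi\alpha'$ if $n'\in S\setminus\{n\}$, and vanishes otherwise. Thus
$$N\,\mathbb E[G(p')W(p)]=\alpha\,\hat{\mathbb E}[\kappa_nr_n]+\frac2\pi\,\frac{(C-1)\alpha'}{N(N-1)}\sum_{n\ne n'}\kappa_{n'}r_n.$$
We have $\sqrt C\alpha\to\sqrt{2/\pi}$ and
$$\sqrt C\big(\alpha+(C-1)\alpha'\big)=C^{3/2}\,\mathbb E[Y^2\phi(Y)]\to\mathbb E|Z|^3=2\sqrt{2/\pi}.$$
Hence $(C-1)\alpha'=(1+o(1))\alpha$, which gives (13).

**Proof of (14).** Given the signs, the $Z_n$ are independent with means $\sqrt{2/\pi}\,\epsilon_n$ and variance $1-2/\pi$. For independent cohorts $S,S'$ with mean votes $Y,Y'$, it follows that
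$$\frac{\mathbb EW(u)^2}{\sigma^2}=\frac{1-2/\pi}N\,\mathbb E[\phi(Y)\phi(Y')\mid1\in S\cap S']+\frac2\pi\,\mathbb E[Y\phi(Y)\,Y'\phi(Y')].$$
With or without the conditioning, $|S\cap S'|/C\to\gamma$ in probability. So $\sqrt C(Y,Y')$ converges in law to $(Z,Z')$. This handles the first term, and also the second if $\gamma>0$.

If $\gamma=0$, expand $CY\phi(Y)$ as a multilinear polynomial in the cohort's votes. Let $L_\ell$ be the sum of its squared coefficients of degree $\ell$. Then $L_0=0$, $\sum_\ell L_\ell=O(1)$, and $L_1=C^3(\mathbb E[Y^2\phi(Y)])^2\to8/\pi$. Orthogonality gives
$$C^2\,\mathbb E[Y\phi(Y)\,Y'\phi(Y')]=\sum_\ell L_\ell\binom C\ell\Big/\binom N\ell=\frac CN\Big(\frac8\pi+o(1)\Big),$$
which yields the stated value of $V(0)$.

**Proof of (15).** Write $W(p)-W(u)=\mathbb E_Sh_S$, where
$$h_S=\phi(Y(p))\,\bar g_S(p-u)+\big[\phi(Y(p))-\phi(Y(u))\big]\bar g_S(u)$$
and $\bar g_S$ is the cohort average. Each $h_S$ is odd in the data and so has mean zero. Following Hoeffding (1963), average over $\lfloor N/C\rfloor$ disjoint random cohorts. Independence and Jensen's inequality give
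$$\mathbb E(\mathbb E_Sh_S)^2\le\frac{2C}N\,\mathbb E_S\mathbb Eh_S^2.$$
By Cauchy–Schwarz, the first term of $h_S$ contributes $O(C^{-2}\|p-u\|^2)$ to $\mathbb E_S\mathbb Eh_S^2$.

For the second term, the differences $\epsilon_n(p)-\epsilon_n(u)$ are independent, symmetric and bounded. The $n$th is nonzero with probability equal to the angle between $\Sigma^{1/2}p_n$ and $\Sigma^{1/2}u_n$ divided by $\pi$, which is $O(|p_n-u_n|)$. Expanding the fourth power gives
$$\mathbb E_S\mathbb E(Y(p)-Y(u))^4\lesssim C^{-3}\,\mathbb E_S\sum_{n\in S}|p_n-u_n|\le C^{-2}\|p-u\|.$$
The same bound holds for the difference of the masks, up to an exponentially small term. By Cauchy–Schwarz, the second term contributes $O(C^{-2}(\|p-u\|^{1/2}+o(1)))$. This proves (15). ∎

### B. Uniform Estimates

We prove Lemma 4.4. Each event introduced below has probability $1-o(1)$. Recall that $\|p\|\gtrsim1$ on $\mathcal P$.

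**Gaussian bounds.** By union bounds, all entries have absolute value at most $\log d$, and $|G_j(u)|\lesssim\sqrt{\log d/N}$ for every spurious $j$. The first bound gives $\hat{\mathbb E}|g_{nj}(p)|\le\log d$ on $\mathcal P$.

A standard Gaussian $n_1\times n_2$ matrix has norm $O(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to each set of spurious columns, take a union bound, and use the law of large numbers on $I$. For every set $Q$ of coordinates and every $p$, we obtain
$$|G_Q(p)|\lesssim\Big(1+\sqrt{|Q|\log d/N}\Big)\|p\|.\tag{16}$$

**A net that nearly preserves votes.** Fix a $d^{-10}$-net of the unit sphere of $\mathbb R^s$ with at most $(3d^{10})^s$ points. Given $p\in\mathcal P$, round the direction of each $p_n$ to a point $e_n$ of this net, and round its length up to a multiple of $d^{-10}$. Call the result $\tilde p$. Since $|p_n|\le N$, we have $|p_n-\tilde p_n|\le d^{-8}$, and there are $e^{O(N\log d)}$ possible $\tilde p$.

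Rounding changes the vote at $(n,j)$ only if $|\langle e_n,A_{nj}\rangle|\le d^{-9}$. For a fixed client and net direction, this inequality holds at $2s$ or more spurious coordinates with probability at most $d^{-16s}$. By a union bound, rounding changes at most $2sN$ spurious votes, for all $p$ simultaneously. In particular,
$$\sum_{j\notin I}|X_j(p)-X_j(\tilde p)|\le4s.\tag{17}$$

**The exceptional set.** For fixed $\tilde p$, the spurious $X_j(\tilde p)$ are independent averages of $N$ uniform signs. Each exceeds $\frac12N^{-1/2}\log^2d$ in absolute value with probability at most $2e^{-(\log d)^4/8}$. The probability that more than $N/\log^2d$ of them do so is at most $e^{-cN\log^2d}$.

Also $\mathbb Ee^{NX_j^2/4}\le\sqrt2$. For a set $Q$ of at most $N$ spurious coordinates, this gives
$$\mathbb P\big(|X_Q(\tilde p)|>\log d\big)\le2^{N/2}e^{-N(\log d)^2/4}.$$
Take union bounds over $\tilde p$ and $Q$, and use (17). For all $p\in\mathcal P$, writing $T=T(p)$, we get
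$$|T|\le2N/\log^2d,\qquad |X_T(p)|\lesssim\log d.$$

**Bounds on $W^\bullet$.** By (16), $|G_{I\cup T}(p')|\lesssim\|p'\|$ for every $p'$. Moreover $|G_T(u)|^2\lesssim1/\log d$. On $I\cup T$, Lemma 4.3 gives
$$W^\bullet=m(X)\odot G+e,\qquad |e|\lesssim C^{-1/2}\log^2d=o(\min(1,\lambda)).$$
The first two bounds in (9) follow from $0\le m\le1$ and $G(p)=G(u)+G(p-u)$. The third follows from Cauchy–Schwarz, since $|m(X)_{I\cup T}|\lesssim\sqrt{N/C}+\log d$ and $|e|_1\le\sqrt N|e|$. Dropping the nonnegative terms indexed by $T$, we also have
$$\langle G(p),W^\bullet(p)\rangle\ge\sum_{j\in I}m(X_j)G_j^2-o(\lambda)\|p\|^2.\tag{18}$$

**Bounds on $W^\circ$.** Lemma 4.3 gives
$$|W_j^\circ|\lesssim C^{-1/2}(\log d)^2\big(|G_j|+N^{-1/2}\hat{\mathbb E}|g_{nj}|\big).\tag{19}$$
For fixed $\tilde p$, the variable $W_j^\circ(\tilde p)$ thus has sub-Gaussian norm $O(\|\tilde p\|\log^2d/\sqrt{NC})$. For fixed $p'$, that of $G_j(p')$ is $O(\|p'\|/\sqrt N)$.

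We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form, valid because $d\ge N\log^2d$. A sum of $d$ independent variables of subexponential norm at most $B$ is within $B\sqrt{dN}\log d$ of its mean, except with probability $2e^{-cN\log^2d}$. Apply this to
$$\langle G(p'),W^\circ(\tilde p)\rangle,\qquad |W^\circ(u)|^2,\qquad |W^\circ(\tilde p)-W^\circ(u)|^2.$$
Since $N/d\le d^{-\delta}$, the deviations are $o(\lambda)\|\tilde p\|\|p'\|$, $o(\omega^2)$ and $o(\omega^2)\|\tilde p\|^2$, respectively. A union bound covers all $\tilde p$ and all $p'$ in a $\frac12$-net of the unit sphere. Linearity extends it to every $p'$.

For fixed weights, $\mathbb P(j\in T)\le2e^{-(\log d)^4/2}$. By Cauchy–Schwarz, replacing $W^\circ_j$ by $W_j$ changes the three means by less than these error terms. The means are therefore controlled by (13)–(15).

It remains to undo the rounding. On a spurious coordinate with no changed vote, $|W_j^\circ(p)-W_j^\circ(\tilde p)|\le d^{-7}$. The other spurious coordinates form a set $Q$ of size at most $2sN$. By (16) and (19), both $W_Q^\circ(p)$ and $W_Q^\circ(\tilde p)$ have norm $O(C^{-1/2}(\log d)^3\|p\|)$. Rounding thus changes $W^\circ$ by $o(\omega)\|p\|$. By (16), it changes the inner product with $G(p')$ by $o(\lambda)\|p\|\|p'\|$.

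This proves (7) and (8). Taking $p'=p$ and adding (18) proves (6). ∎

### C. Completion Cost

We prove Lemma 4.6. The function $D$ is nonnegative, convex, Lipschitz, positively homogeneous and coordinatewise nondecreasing.

**Part (a).** For $w=(v,z)$,
$$A_1w\sim\mathcal N\big(\langle\theta,v\rangle\mathbf 1,\ |v|^2I_s+|z|^2\Sigma\big).$$
So $J$ depends only on $(v,|z|)$. The expression defining $J^2$ is jointly convex in $(w,\varrho)$, so $J^2$ is convex and continuous. It is positive because $D(\mathbf 1-A_1w)>0$ with positive probability.

With probability bounded below independently of $w$, all entries of $A_1w$ are at most $-|w|$. Hence there is $c>0$ such that
$$\mathbb P\big(D(\mathbf 1-A_1w)\ge c|w|\big)\ge c.\tag{20}$$
This gives coercivity.

For each $\varrho$, the function $(D(\cdot)-\varrho)_+^2$ is convex and not affine. A nonzero $z$ adds an independent, centered, nondegenerate Gaussian vector to its argument. Strict Jensen's inequality, at the optimal $\varrho$ for $(v,z)$, gives $J(v,z)>J(v,0)$.

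Suppose $v$ is not a nonnegative multiple of $\theta$. Replacing it by $|v|\theta/|\theta|$ preserves the covariance and strictly increases every mean. For $t>0$, we have $D(y-t\mathbf 1)<D(y)$ whenever $D(y)>0$. The replacement therefore strictly decreases $J$.

Finally, $D(y)=(y^\top\Sigma^{-1}y)^{1/2}$ near $y=\mathbf 1$, so $\nabla D(\mathbf 1)$ is a positive multiple of $\mathbf 1$. At $w=0$ the optimal $\varrho$ is smaller than $D(\mathbf 1)$. With this $\varrho$ fixed, the derivative in direction $(\theta,0)$ is negative. Thus $0$ is not a minimizer.

**Part (b).** Put $D_n=D(\mathbf 1-A_nw)$. Optimizing the direction of each $p_n$ shows that $\hat J(w)$ is the maximum of $\hat{\mathbb E}[r_nD_n]$ over $r\ge0$ with $\hat{\mathbb E}r_n^2+\frac2\pi(\hat{\mathbb E}r_n)^2\le1$. It follows that
$$\hat J(w)^2=\min_{\varrho\ge0}\Big\{\hat{\mathbb E}(D_n-\varrho)_+^2+\frac\pi2\varrho^2\Big\}.\tag{21}$$
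Indeed, the upper bound follows from $D_n\le(D_n-\varrho)_++\varrho$ and Cauchy–Schwarz. Equality holds when $r_n\propto(D_n-\varrho)_+$ and $\varrho=\frac2\pi\hat{\mathbb E}(D_n-\varrho)_+$. The claim for $(v^0,0)$ now follows from the law of large numbers.

For the uniform claim, fix $L$ and let $\psi_\varrho(y)=\min\{(D(\mathbf 1-y)-\varrho)_+^2,L\}$. This function is bounded and Lipschitz in $(y,\varrho)$. The contraction inequality of Maurer (2016) states that, for independent uniform signs and any set of vectors $w$,
$$\mathbb E\sup_w\sum_n\epsilon_n\psi_\varrho(A_nw)\le\sqrt2\,\mathrm{Lip}(\psi_\varrho)\,\mathbb E\sup_w\sum_{n,i}\epsilon_{ni}\langle a_{ni},w\rangle.$$
On the $\ell_1$ ball of radius $\sqrt Nd^{-\delta/2}$, the right side is $O_L(Nd^{-\delta/2}\sqrt{\log d})=o(N)$. By symmetrization and a finite grid in $\varrho$, the difference $\hat{\mathbb E}\psi_\varrho(A_nw)-\mathbb E\psi_\varrho(A_1w)$ tends to zero in probability, uniformly over this ball and $\varrho\in[0,c_1]$.

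If $\hat J(w)\le c_1$, the optimal $\varrho$ in (21) lies in $[0,c_1]$. Therefore
$$\mathbb E\psi_\varrho(A_1w)+\frac\pi2\varrho^2\le\hat J(w)^2+o(1).$$
For one sufficiently large constant $L$, this inequality and (20) force $|w|\lesssim1$. On such a bounded set, Gaussian tails make the error from truncation at $L$ vanish uniformly as $L\to\infty$. Letting first $d$ and then $L$ tend to infinity gives $J(w)\le\hat J(w)+o(1)$. ∎
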